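# Exponential instability in $L^q$, $q\neq2$, of Meyer's cartoon-texture decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Meyer's decomposition of a planar image into a cartoon and a texture part in the continuous setting, and ask how stably it can be computed up to a relative error $\varepsilon$. For $q\ne2$ we construct two images whose approximate cartoons, however they are chosen, are farther apart in $L^q$ than the images by a factor $\exp(c_q/(\varepsilon\log\log\frac1\varepsilon))$. Consequently, on a domain with a mirror symmetry, a method that combines ROF-minimizations linearly with bounded coefficients needs at least $c/(\varepsilon\log\log\frac1\varepsilon)$ of them for some image, even if all its parameters are tuned to that image. For the constrained form of the model both bounds are sharp up to the iterated logarithm. We give an iteration which reaches accuracy $\varepsilon$ for every image after $O(1/\varepsilon)$ ROF-minimizations. Its Lipschitz constant is $\exp(O(1/\varepsilon))$ in every $L^q$ and $O(1/\varepsilon)$ in $L^2$.

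## 1 Introduction

A cartoon-texture decomposition writes an image as $f=u+v$, where $u$ carries the shapes and $v$ the oscillating patterns. In the model of Rudin, Osher and Fatemi (ROF) [12] the cartoon is
$$R_\mu f:=\operatorname*{argmin}_u\ \tfrac12\|u-f\|_{L^2}^2+\mu|u|_{BV}.\tag{1}$$
This operator is very stable: it does not increase distances in any $L^q$-norm. Meyer [10] proposed to measure the texture in the G-norm $\|\cdot\|_*$ instead, and to minimize
$$M(u):=\lambda\|f-u\|_*+|u|_{BV}.\tag{2}$$

Kindermann and Osher [6] turned (2) into a saddle point problem. They argued that the natural parameter is $\mu=\|f-u\|_*$, which corresponds to the constrained problem
$$E_\mu(f):=\inf\{|u|_{BV}\mid \|f-u\|_*\le\mu\}.\tag{3}$$
In terms of $\mu$ their optimality conditions are two coupled equations of ROF-type. Their preferred algorithm resembles a sequence of ROF-steps, and they left its convergence open. This raises two questions. How many ROF-steps does a Meyer-decomposition cost? And how much of the stability of (1) survives?

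We answer both questions up to an iterated logarithm. For $q\neq2$, the logarithm of the best $L^q$-Lipschitz constant of a map that solves (3) with relative error $\varepsilon$ lies between constant multiples of $1/(\varepsilon\log\log\frac1\varepsilon)$ and $1/\varepsilon$. The same bounds hold for the worst-case number of ROF-steps, if the steps are combined linearly with bounded coefficients and the domain has a mirror symmetry. The lower bounds also hold for (2), with a suitable $\lambda$. They come from an explicit approximate saddle point and do not depend on a particular algorithm.

Section 2 collects the facts we need about the G-norm and the operator (1). In Section 3 we derive the instability theorem from an example, which is constructed in Section 4. Section 5 treats algorithms.

## 2 G-norm and ROF-operator

Let $\Omega$ be $\mathbb R^2$ or a bounded Lipschitz domain in $\mathbb R^2$. All functions belong to $L^2(\Omega)$, whose inner product is $(\cdot,\cdot)$. We write $|u|_{BV}\in[0,\infty]$ for the isotropic total variation in $\Omega$. As in [6] we use the dual definition
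$$\|v\|_*:=\sup\{(v,h)\mid |h|_{BV}\le1\},$$
so that $(v,h)\le\|v\|_*|h|_{BV}$ whenever both factors are finite. If a bounded vector field $z$ has compact support in $\Omega$ and $\nabla\cdot z\in L^2$, then mollifying $z$ gives
$$\|\nabla\cdot z\|_*\le\|z\|_{L^\infty}.\tag{4}$$

The following properties of (1) are known. For the first see [10]. The second is the complete accretivity of the total variation operator [1].

**Theorem 2.1.** *Let $f,f'\in L^2(\Omega)$ and $\mu>0$. Then $u=R_\mu f$ if and only if*
$$\|f-u\|_*\le\mu\quad\text{and}\quad(f-u,u)=\mu|u|_{BV}.\tag{5}$$
*Moreover, for $1\le q\le\infty$,*
$$\|R_\mu f-R_\mu f'\|_{L^q}\le\|f-f'\|_{L^q}.\tag{6}$$

In particular, $E_\mu(f)$ is finite. As for every proximal map, $I-2R_\mu$ is nonexpansive in $L^2$.

We shall use two symmetries. The dilation $h(x)\mapsto t\,h(tx)$, applied together with the dilation of the domain, preserves $|\cdot|_{BV}$, $\|\cdot\|_*$ and the inner product. It multiplies the $L^q$-norm by $t^{1-2/q}$. The second symmetry is the reflection $\sigma(x_1,x_2)=(-x_1,x_2)$. We write $h^\sigma=h\circ\sigma$, and call $h$ *even* if $h^\sigma=h$ and *odd* if $h^\sigma=-h$.

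The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Approximate Meyer-decompositions

**Definition 3.1.** *A function $u$ is an $\varepsilon$-cartoon of $f$ for the parameter $\mu$ if*
$$\|f-u\|_*\le(1+\varepsilon)\mu\quad\text{and}\quad|u|_{BV}\le(1+\varepsilon)E_\mu(f).$$
*It is an $\varepsilon$-cartoon of $f$ for the parameter $\lambda$ if $M(u)\le(1+\varepsilon)\inf M$.*

We first recall some related work. Haddad and Meyer [4] showed that minimizers of (2) need not be unique. This does not exclude a stable selection, still less a stable selection of $\varepsilon$-cartoons. Convergent algorithms for discretized models were given by Aujol, Aubert, Blanc-Féraud and Chambolle [2] and by Wen, Sun and Ng [13]. We know of no earlier lower bound of the kind proved here.

For general bilinear saddle point problems, Ouyang and Xu [11] proved that first-order methods need of the order of $1/\varepsilon$ steps. Their hard instance is a specially chosen matrix with a chain structure. For Meyer's model the functional is fixed, only the image can be chosen, and one step solves a whole ROF-problem. Kumabe and Yoshida [7] proved lower bounds of order $1/\varepsilon$ for the Lipschitz constants of approximation algorithms on graphs. We borrow the idea of a chain from this literature. We also use the fact that the parity of an alternating pattern on a path cannot be decided locally, which is familiar from distributed computing [8].

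The optimality conditions of [6, Theorem 3.4] require one function $p$ to form an extremal pair with both the cartoon and the texture. The next lemma allows two such functions, $p$ and $p-g$. Their difference then restricts every $\varepsilon$-cartoon.

**Lemma 3.2.** *Let $0<\varepsilon\le1$, $f=u^*+v^*$ and $0<\lambda:=|p|_{BV}<\infty$. Assume that*
$$\|v^*\|_*\le1,\qquad (v^*,p)\ge(1-\varepsilon)|p|_{BV},\tag{7}$$
$$\|p-g\|_*\le1+\varepsilon,\qquad (u^*,p-g)=|u^*|_{BV}.\tag{8}$$
*Put $S=|u^*|_{BV}+|p|_{BV}$. Then every $\varepsilon$-cartoon $u$ of $f$, for the parameter $\mu=1$ or for the parameter $\lambda$, satisfies*
$$(g,u)\ge(g,u^*)-4\varepsilon S .$$

*Proof.* We have $E_1(f)\le|u^*|_{BV}$ and $M(u^*)\le S$. Hence $M(u)\le(1+\varepsilon)S$ in both cases. Since $u-u^*=v^*-(f-u)$,
$$\begin{aligned}(g,u-u^*)&=(p,v^*)+(p-g,u^*)-(p,f-u)-(p-g,u)\\&\ge(1-\varepsilon)S-(1+\varepsilon)M(u)\\&\ge\big(1-\varepsilon-(1+\varepsilon)^2\big)S\ge-4\varepsilon S.\qquad\square\end{aligned}$$

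We need an image which is almost even, but for which the lemma applies with an odd $g$. It is provided by the following proposition, proved in Section 4.

**Proposition 3.3.** *There is an absolute constant $\kappa>0$ with the following property. For $\rho\in\{\frac12,2\}$, $n\ge2$ and $0<\varepsilon\le10^{-2}$ there are bounded, compactly supported functions $u^*,v^*,p,g$ on $\mathbb R^2$, with $p\neq0$, such that:*

(a) *The relations (7) and (8) hold. The G-norm bounds in them follow from (4) with compactly supported fields.*

(b) $|u^*|_{BV}+|p|_{BV}\le Cn\log\log\frac1\varepsilon$.

(c) *The function $g$ is odd, $\|g\|_{L^1}+\|g\|_{L^\infty}\le C$, and $(g,u^*)=\pi\kappa/2$.*

(d) *The image $f=u^*+v^*$ satisfies $0<\|f-f^\sigma\|_{L^q}\le C\rho^{\,n(2/q-1)}$ for $1\le q\le\infty$.*

We abbreviate
$$\Gamma(\varepsilon):=\frac1{\varepsilon\log\log(1/\varepsilon)}.$$

**Theorem 3.4.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $1\le q\le\infty$, $q\ne2$, $0<\varepsilon\le\varepsilon_0$ and $\mu>0$. Then there are bounded images $f\ne f'$ with compact support in $\Omega$, and a number $\lambda>0$, such that*
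$$\|u-u'\|_{L^q}\ \ge\ c\,\exp\!\Big(c\,\big|1-\tfrac2q\big|\,\Gamma(\varepsilon)\Big)\,\|f-f'\|_{L^q}\tag{9}$$
*for all $\varepsilon$-cartoons $u$ of $f$ and $u'$ of $f'$, for the parameter $\mu$ or for the parameter $\lambda$. If $\sigma(\Omega)=\Omega$, one can take $f'=f^\sigma$.*

*Proof.* Multiplying images and cartoons by a constant, we may assume $\mu=1$. Apply Proposition 3.3 with $\rho=2$ if $q>2$ and $\rho=\frac12$ if $q<2$, and with $n=\lfloor c_0\Gamma(\varepsilon)\rfloor$. By (b) we can fix $c_0$ so small that $4\varepsilon S\le\kappa/2$. We choose $\varepsilon_0\le10^{-2}$ so that $n\ge2$. Let $f'=f^\sigma$ and $\lambda=|p|_{BV}$.

Dilations and translations do not change the ratio of the two norms in (9). We may therefore assume that $\Omega$ contains a disc around the origin in which all our functions and fields are supported. If $\sigma(\Omega)=\Omega$, this can be arranged without destroying the symmetry.

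Lemma 3.2 and (c) give $(g,u)\ge\kappa$. The reflected functions satisfy the hypotheses of the lemma for $f'$, with the same $\lambda$ and with $g^\sigma=-g$. Hence $(-g,u')\ge\kappa$. Thus $(g,u-u')\ge2\kappa$, and Hölder's inequality yields $\|u-u'\|_{L^q}\ge c$. On the other hand, (d) gives $\|f-f'\|_{L^q}\le C\,2^{-n|1-2/q|}$. $\square$

Exact minimizers are $\varepsilon$-cartoons for every $\varepsilon$. So for $q\ne2$ no selection of minimizers of (3) is Lipschitz continuous in $L^q$.

## 4 Construction of the example

We begin with the idea. The image contains a row of $2n$ discs whose radii change geometrically from the middle to both ends. By dilation invariance all discs cost the same. We add a texture which saturates the G-norm, except along narrow bridges through which neighbouring discs can exchange mass. A cheap cartoon then uses every second disc. Whether it uses the even or the odd ones is decided at the ends of the row, by a perturbation that is exponentially small in $L^q$.

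The difficulty is that $p$ has to be constant across a circle where mass passes, and its value there is not the curvature of the circle. We compensate for this with about $\log\log\frac1\varepsilon$ layers of small obstacles in each bridge.

All vector fields below are bounded and, away from finitely many points, piecewise smooth. Their normal components agree across the interfaces, so their divergences can be computed pointwise.

**The discs.** Put $m_i=\rho^{|i|}$ for $|i|\le n$. For $-n<i\le n$ let $D_i$ be an open disc of radius
$$r_i=m_{i-1}+m_i$$
centred on the $x_1$-axis. The discs are ordered from left to right, consecutive centres have distance $4(r_i+r_{i+1})$, and $\sigma D_i=D_{1-i}$.

Divide every horizontal chord of $D_i$ in the ratio $m_{i-1}:m_i$, which is $1:2$ or $2:1$. This splits $D_i$ along an arc into a left part $D_i^-$ and a right part $D_i^+$, with areas
$$|D_i^-|=\pi r_im_{i-1},\qquad|D_i^+|=\pi r_im_i.\tag{10}$$

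**The exterior field.** Fix a smooth function $0\le\psi\le1$ with $\psi=1$ on $[1,2]$, $\psi=0$ on $[3,\infty)$ and $|\psi'|\le2$. Fix also a smooth, odd, $\pi$-periodic function $\Theta$ with $|\Theta|\le\frac18$ and $\Theta(\vartheta)=\vartheta$ near $0$. Outside the unit disc consider, in polar coordinates, the field
$$\frac{\psi(r)}r\,e_r-\psi'(r)\Theta(\vartheta)\,e_\vartheta .$$
It equals the outer normal on the circle, and its length is at most $\max(1/r,3/4)$. Its divergence is $\psi'(1-\Theta')/r$. This function is smooth, even, supported in $2\le r\le3$, and zero in a strip $|x_2|<w_0$.

Transfer this field to each $D_i$ by translation and dilation, without changing its size. The supports of these copies have disjoint projections onto the $x_1$-axis. Let $Z$ be their sum, defined outside the discs, and let $\beta=\nabla\cdot Z$, extended by zero into the discs. Then $|Z|\le1$, and $\beta$ is smooth and even with $|\beta|_{BV}\le Cn$.

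**The bridges.** Let $0<w<\min(w_0,\frac12)$ be a constant, to be fixed in Lemma 4.1. For $|i|<n$ the bridge $B_i$ consists of the points between $D_i$ and $D_{i+1}$ with $0<x_2<wm_i$. The function $\beta$ vanishes near all closed discs and bridges.

To describe one bridge, we dilate so that $m_i=1$. The adjacent radii then belong to $\{\frac32,3\}$, so only finitely many configurations occur. Write
$$B_i=\{\gamma_0(x_2)<x_1<\gamma_1(x_2),\ 0<x_2<w\},\qquad\ell=\gamma_1-\gamma_0 .$$
The coordinates
$$\tau=\frac{x_1-\gamma_0(x_2)}{\ell(x_2)},\qquad s=\frac1{|B_i|}\int_0^{x_2}\ell$$
map $B_i$ onto $(0,1)^2$. Let $\hat\tau=\min(\tau,1-\tau)$.

Put $N_j=\lceil2^{(3/2)^j}\rceil$, and let $J\ge1$ be the least integer with $N_J^{-2}\le\varepsilon$. Then $J\le C\log\log\frac1\varepsilon$. Define
$$\tau_0=\tfrac12,\qquad\tau_j=N_{j-1}^{-2}\ \ (1\le j\le J),\qquad\tau_{J+1}=0,\qquad\theta=\frac1{2(J+1)} .$$
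For $0\le j\le J$, *layer $j$* is the part of $B_i$ where $\tau_{j+1}<\hat\tau\le\tau_j$. The *obstacles* in layer $j$ are the points at which the fractional part of $N_js$ exceeds $1-\theta$. Let $\omega_i$ equal $1-1/\theta$ on the obstacles, $1$ on the rest of $B_i$, and $0$ outside $B_i$. Note that $\omega_i^\sigma=\omega_{-i}$.

**Lemma 4.1.** *The width $w$ can be fixed as an absolute constant such that the following holds. We have $|\omega_i|_{BV}\le CJm_i$. There is a field $W_i$, zero outside $B_i$ and tangent to $\partial B_i$, with $\nabla\cdot W_i=\omega_i/m_i$ in $\mathbb R^2$ and*
$$|Z+tW_i|^2\le1+\varepsilon\quad\text{in }B_i,\qquad0\le t\le2 .$$

*Proof.* We may assume $m_i=1$. The field $Y=(-\partial_2\tau,\partial_1\tau)$ satisfies
$$\nabla\cdot Y=0,\qquad Y\cdot\nabla\tau=0,\qquad Y\cdot\nabla s=1/|B_i| .$$
Let $\Sigma(\tau,s)=\int_0^s\omega_i(\tau,s')\,ds'$. In layer $j$ the function $\omega_i$ has period $1/N_j$ and mean zero in $s$. Hence $0\le\Sigma\le1/N_j$ there, and $\Sigma=0$ for $s\in\{0,1\}$.

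Put $W_i=|B_i|\,\Sigma\,Y$ in $B_i$. This field is tangent to the two circles and to the interfaces between layers, and it vanishes on the top and bottom of $B_i$. Therefore $\nabla\cdot W_i=\omega_i$ in $\mathbb R^2$.

The functions $\tau$, $Y$ and $Z$ do not depend on $w$, and they are smooth on the closed bridge of width $\frac12$. A point of the bridge has distance at least $c\hat\tau$ from both discs, so $|Z|^2\le1-c_1\hat\tau$. On the circles $Z$ is normal and $Y$ is tangent, so $|Z\cdot Y|\le C\hat\tau$. Since $|B_i|\le Cw$, we obtain in layer $j$
$$|Z+tW_i|^2\le1-c_1\hat\tau+C_1w\hat\tau+C_1w^2N_j^{-2},$$
where $c_1,C_1$ do not depend on $w$. Fix $w$ with $C_1w\le\min(c_1/2,1)$. If $j<J$, then $N_j^{-2}=\tau_{j+1}<\hat\tau$, and the right-hand side is at most $1$. If $j=J$, it is at most $1+N_J^{-2}\le1+\varepsilon$.

In the coordinates $(\tau,s)$ the obstacles of layer $j$ form at most $2N_j$ rectangles with sides at most $\tau_j$ and $\theta/N_j$. The coordinate map is bi-Lipschitz with an absolute constant. Hence
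$$|\omega_i|_{BV}\le C+\frac C\theta\sum_{j=0}^J(N_j\tau_j+\theta).$$
We have $N_0\tau_0=1$, and $N_j\tau_j\le2\cdot2^{-(3/2)^{j-1}/2}$ for $j\geq1$. So $\sum_jN_j\tau_j\le C$, and $|\omega_i|_{BV}\le CJ$. $\square$

**The dual function.** For $|i|\le n$ define
$$k_i=\chi_{D_i^+}+\omega_i+\chi_{D_{i+1}^-},\qquad\alpha_i=\tfrac14(-1)^i\operatorname{sign}(i),\qquad a_i=\frac{1+\alpha_i}{m_i}.$$
Here $\alpha_0=0$, and for $i=\pm n$ the undefined terms of $k_i$ are omitted. We set
$$p=\beta+\sum_{|i|\le n}a_ik_i,\qquad g=\tfrac14\big(\chi_{D_0^+}-\chi_{D_1^-}\big),\qquad\bar p=\tfrac12(p+p^\sigma).$$
Since $k_i^\sigma=k_{-i}$, the function $p^\sigma$ arises from $p$ by changing the sign of every $\alpha_i$.

**Lemma 4.2.** *There is a compactly supported field $z$ with $|z|\le1+\varepsilon$ and $\nabla\cdot z=p-g$. Moreover,*
$$\int_{D_i}(p-g)\,dx=2\pi r_i,\qquad|\bar p|_{BV}=|p|_{BV}\le CnJ.\tag{11}$$

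*Proof.* On $D_i^-$ and $D_i^+$ the function $p-g$ takes the values
$$\frac{1+\alpha}{m_{i-1}}\quad\text{and}\quad\frac{1-\alpha}{m_i},\qquad\text{for some }\alpha\in\{\pm\tfrac14\}.$$
For $i\notin\{0,1\}$ this holds because $\alpha_{i-1}=-\alpha_i$. For $i\in\{0,1\}$ it holds by the choice of $g$, with $\alpha=\frac14$. Thus $p-g$ has mean $2/r_i$ on every horizontal chord of $D_i$, which gives the first identity in (11). Also $p-g\ge1/r_i$ in $D_i$, because $m_{i-1},m_i\le\frac23r_i$.

Rescale $D_i$ to the unit disc. Then $p-g$ becomes a function $a\ge1$ with mean $2$ on each horizontal chord. With $b=\sqrt{1-x_2^2}$ put
$$z=\Big(-b+\int_{-b}^{x_1}(a(t,x_2)-1)\,dt,\ \ x_2\Big).$$
The first component is nondecreasing along the chord and runs from $-b$ to $b$. Hence $|z|\le1$, and $z$ is the outer normal on the circle. Clearly $\nabla\cdot z=a$.

Outside the discs put $z=Z+\sum_{|i|<n}(1+\alpha_i)W_i$. The normal components agree on the circles. By Lemma 4.1 we get $\nabla\cdot z=p-g$ and $|z|\le1+\varepsilon$.

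Lemma 4.1 also gives $a_i|k_i|_{BV}\le CJ$, so $|p|_{BV}\le CnJ$.

Finally, $p-\beta$ and $p^\sigma-\beta$ are piecewise constant on the same partition, and their jumps have the same signs. Indeed, away from the dividing arcs of the discs, both jumps are positive multiples of the jump of a single $k_i$. On a dividing arc both functions are larger on the side of the smaller part, since $2\cdot\frac34>\frac54$. The absolutely continuous part of both derivatives is $\nabla\beta$. Therefore $|p+p^\sigma|_{BV}=|p|_{BV}+|p^\sigma|_{BV}=2|p|_{BV}$. $\square$

**The exchange of mass.** Let
$$d=\sum_{-n<i\le n}\frac{(-1)^i}{r_i}\chi_{D_i},\qquad e=d\,\chi_{D_{1-n}^-\cup D_n^+}.$$
Both functions are odd, and $e$ is supported at the two ends of the row.

**Lemma 4.3.** *There is a continuous, compactly supported field $\zeta$ with $|\zeta|\le C$ which vanishes on the support of $D\bar p$ and satisfies*
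$$\nabla\cdot\zeta=d-e,\qquad(\nabla\cdot\zeta,p)=0 .$$

*Proof.* For $|i|<n$ we construct a continuous field $\zeta_i$, zero outside the closure of $D_i^+\cup B_i\cup D_{i+1}^-$, with
$$\nabla\cdot\zeta_i=r_i^{-1}\chi_{D_i^+}-r_{i+1}^{-1}\chi_{D_{i+1}^-}.\tag{12}$$

Call a height $x_2\in(0,wm_i)$ *free* if the fractional part of $N_js$ lies in $(0,1-\theta)$ for all $0\le j\le J$. The corresponding values of $s$ have measure at least $1-(J+1)\theta=\frac12$. So the free heights form an open set of measure at least $cm_i$. Choose a smooth $\varphi$ with compact support in this set, with $0\le\varphi\le C$ and $\int\varphi=\pi m_i$. In $B_i$ let $\zeta_i=(\varphi(x_2),0)$.

To define $\zeta_i$ in $D_i^+$, rescale $D_i$ to the unit disc, and keep the name $\varphi$ for the rescaled profile. With $b=\sqrt{1-x_2^2}$ and $t=x_1/b$ we have
$$D_i^+=\{t_0<t<1\},\qquad t_0=1-2m_i/r_i\in\{\pm\tfrac13\}.$$
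Now $\varphi$ is supported in $(0,\frac12)$, and $\int\varphi=\pi m_i/r_i=(1-t_0)\int_{-1}^1b$. Hence
$$H(x_2)=\int_{-1}^{x_2}\big(\varphi-(1-t_0)b\big)$$
vanishes at $x_2=\pm1$. It follows that $|H'|\le Cb$ and $|H|\le Cb^3$.

Fix a smooth function $X$ with $X(t)=0$ for $t\le\frac12$ and $X(t)=1$ for $t\ge\frac34$, and put
$$\zeta_i=(x_1-t_0b,\,0)+(\partial_2,-\partial_1)\big(X(t)H(x_2)\big).$$
This field has divergence $1$. It vanishes for $t=t_0$ and equals $(\varphi,0)$ for $t=1$. Since $|\nabla t|\le2/b^2$, we have $|\zeta_i|\le Cb$, so it also tends to zero at the poles. In $D_{i+1}^-$ we use the mirror image of this construction with the opposite sign.

The resulting field is continuous, is bounded by $C$ and satisfies (12). It can be nonzero only in the open sets $D_i^+$ and $D_{i+1}^-$ and on the segments of free height that join them. Near each such point $k_i=1$ almost everywhere, while $\beta$ and all other $k_j$ vanish. So $\bar p$ is constant there.

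Put $\zeta=\sum_{|i|<n}(-1)^i\zeta_i$. The summands are nonzero on disjoint sets, and (12) gives $\nabla\cdot\zeta=d-e$. By (10) we have $(\nabla\cdot\zeta_i,p)=a_i(\pi m_i-\pi m_i)=0$. $\square$

*Proof of Proposition 3.3.* Fix an absolute constant $\kappa>0$ with $\kappa|\zeta|\le1$, and let
$$u^*=2\kappa\sum_{i\text{ even}}r_i^{-1}\chi_{D_i}.$$
By (11), $(u^*,p-g)=4\pi\kappa n=|u^*|_{BV}$. Together with Lemma 4.2 this proves (8) and (b). The function $g$ is odd, and (10) gives $(g,u^*)=\frac14\cdot2\kappa\pi m_0=\pi\kappa/2$. The norms of $g$ are bounded because $m_0=1$. This proves (c).

The support of $D\bar p$ is compact and symmetric, and the continuous field $\zeta$ vanishes on it. So it has a bounded symmetric open neighbourhood $U$ on which $\kappa|\zeta|<\varepsilon/2$. By the definition of the total variation in $U$ there is $y\in C_0^\infty(U;\mathbb R^2)$ with
$$|y|\le1-\varepsilon/2,\qquad(\nabla\cdot y,\bar p)\ge(1-\varepsilon)|\bar p|_{BV}.$$
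Replacing $y$ by $\frac12(y+\sigma\circ y\circ\sigma)$, we may assume that $\nabla\cdot y$ is even. Define
$$v^*=\nabla\cdot(y-\kappa\zeta).$$
We have $|y-\kappa\zeta|\le1$ both inside and outside $U$. By Lemmas 4.3 and 4.2,
$$(v^*,p)=(\nabla\cdot y,p)=(\nabla\cdot y,\bar p)\ge(1-\varepsilon)|p|_{BV}.$$
This is (7), so (a) holds.

Finally,
$$f=u^*+v^*=\kappa\sum_ir_i^{-1}\chi_{D_i}+\nabla\cdot y+\kappa e .$$
The first two terms are even, so $f-f^\sigma=2\kappa e$. The function $e$ has modulus $1/r_n$ on a set of area $2\pi r_nm_n$ and vanishes elsewhere. Since $r_n$ is comparable to $m_n=\rho^n$, this proves (d). $\square$

## 5 Algorithms

We now count ROF-minimizations.

**Definition 5.1.** *Let $K\ge2$. We say that $u$ is obtained from $f$ by $k$ ROF-steps with coefficient bound $K$ if*
$$f_0=f,\qquad f_j=R_{t_j}\Big(\sum_{i<j}c_{ji}f_i\Big)\quad(1\le j\le k),\qquad u=\sum_{i\le k}c_{k+1,i}f_i,$$
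*where $t_j>0$ and $\sum_i|c_{ji}|\le K$ for every $j$.*

The numbers $t_j$ and $c_{ji}$ may depend on $f$ in any way, so line searches and adaptive parameter choices are allowed within the bound $K$. The projection algorithm of [2] is an example. It can be written as $u\leftarrow R_t\big(u+R_\mu(f-u)\big)$, starting from $u=0$, and it has $K=2$.

**Theorem 5.2.** *Assume $\sigma(\Omega)=\Omega$, and let $\mu>0$. For every $\varepsilon$ below an absolute constant there are a bounded image $f$ and a number $\lambda>0$ with the following property. If an $\varepsilon$-cartoon of $f$, for the parameter $\mu$ or $\lambda$, is obtained by $k$ ROF-steps with coefficient bound $K$, then*
$$k+1\ \ge\ \frac{c\,\Gamma(\varepsilon)}{\log K}.$$

*Proof.* Take $f$ and $\lambda$ from Theorem 3.4 with $q=\infty$ and $f'=f^\sigma$, and let $u$ be such a cartoon. Since $R_t$ commutes with $\sigma$, the functions $f_j^\sigma$ satisfy the same recursion as the $f_j$, with the same numbers. By (6) and induction,
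$$\|u-u^\sigma\|_{L^\infty}\le K^{k+1}\|f-f^\sigma\|_{L^\infty}.$$
But $u^\sigma$ is an $\varepsilon$-cartoon of $f^\sigma$, so (9) gives $K^{k+1}\ge c\,e^{c\Gamma(\varepsilon)}$. For small $\varepsilon$ this implies the claim. $\square$

The proof remains valid if some of the $R_{t_j}$ are replaced by other operators that commute with $\sigma$ and are nonexpansive in $L^\infty$, such as the total variation flow or the heat flow.

For the upper bound we apply Douglas–Rachford splitting [9] to the optimality conditions of [6]. An ergodic rate $O(1/k)$ for such methods is well known [3, 5], with a constant that depends on the distance to a saddle point. We add one ROF-step at the beginning and one at the end. This turns the rate into a bound on the relative error which is the same for all images.

**Algorithm.** Given $f$, $\mu$ and $k\ge1$, write $R=R_\mu$.

1. Set $\xi_0=Rf$.
2. For $j=0,\dots,k-1$ compute
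$$u_j=R\xi_j,\qquad p_j=R(f+\xi_j-2u_j),\qquad\xi_{j+1}=u_j+p_j .$$
3. Return
$$T_kf=\frac1k\Big(\sum_{j<k}u_j+R(\xi_k-\xi_0)\Big).$$

These are $2k+2$ ROF-steps with coefficient bound $5$.

**Theorem 5.3.** *For every $f\in L^2(\Omega)$,*
$$\|f-T_kf\|_*\le\Big(1+\frac1k\Big)\mu,\qquad|T_kf|_{BV}\le\Big(1+\frac2k\Big)E_\mu(f).$$
*The Lipschitz constant of $T_k$ is at most $5^{k+1}$ in every $L^q$, and at most $k+3$ in $L^2$.*

*Proof.* Put
$$v_j=f+\xi_j-2u_j-p_j,\qquad\Delta_j=\xi_{j+1}-\xi_j,\qquad h=R(\xi_k-\xi_0).$$
Then $f-u_j=v_j+\Delta_j$ and $\xi_j-u_j=p_j-\Delta_j$. Consequently
$$k(f-T_kf)=\sum_{j<k}v_j+(\xi_k-\xi_0-h).$$
By (5), each of the $k+1$ terms has G-norm at most $\mu$. This proves the first estimate.

Now let $f=u^*+v^*$ be any decomposition with $\|v^*\|_*\le\mu$ and $|u^*|_{BV}<\infty$. Applying (5) to $u_j$ and to $p_j$ gives
$$\mu|u_j|_{BV}-\mu|u^*|_{BV}\le(p_j-\Delta_j,\,u_j-u^*),$$
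$$0\le(v_j-v^*,p_j)=(u^*-u_j-\Delta_j,\,p_j).$$
Adding these, we find
$$\mu|u_j|_{BV}-\mu|u^*|_{BV}\le-(\Delta_j,\,\xi_{j+1}-u^*)\le\tfrac12\|\xi_j-u^*\|_{L^2}^2-\tfrac12\|\xi_{j+1}-u^*\|_{L^2}^2.\tag{13}$$
For the last step, (5) gives
$$\mu|h|_{BV}=(\xi_k-\xi_0-h,\,h)\le\tfrac14\|\xi_k-\xi_0\|_{L^2}^2\le\tfrac12\|\xi_k-u^*\|_{L^2}^2+\tfrac12\|\xi_0-u^*\|_{L^2}^2.\tag{14}$$
For the first step, let $v=f-\xi_0$. Then $(v^*-v,\xi_0)\le0$ by (5), so
$$\|\xi_0-u^*\|_{L^2}^2=(v^*-v,\,\xi_0-u^*)\le2\mu|u^*|_{BV}.$$
We sum (13) over $j$ and add (14). The terms with $\xi_k$ cancel, and we obtain $k|T_kf|_{BV}\le(k+2)|u^*|_{BV}$. Taking the infimum over $u^*$ proves the second estimate.

Let $L_j$ be the Lipschitz constant of $f\mapsto\xi_j$ in $L^q$. By (6), $L_0\le1$ and $L_{j+1}\le4L_j+1$, so $L_j\le5^j$. For $q=2$ we use the nonexpansive map $Q=I-2R$ and the identity
$$\xi_{j+1}=\tfrac12\big(\xi_j+f-Q(f+Q\xi_j)\big),$$
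which gives $L_j\le j+1$. The Lipschitz constant of $T_k$ is at most $\frac1k\big(\sum_{j\le k}L_j+L_0\big)$, and both bounds follow. $\square$

Taking $k=\lceil2/\varepsilon\rceil$ and combining this with Theorem 3.4, we arrive at the following result.

**Corollary 5.4.** *Fix $\mu>0$. Let $\Lambda_q(\varepsilon)$ be the infimum of the $L^q$-Lipschitz constants of all maps that assign to each $f\in L^2(\Omega)$ an $\varepsilon$-cartoon for the parameter $\mu$. For $q\ne2$ and all sufficiently small $\varepsilon$, depending on $q$,*
$$\frac{c\,|1-2/q|}{\varepsilon\log\log(1/\varepsilon)}\ \le\ \log\Lambda_q(\varepsilon)\ \le\ \frac C\varepsilon .$$
*In contrast, $\Lambda_2(\varepsilon)\le C/\varepsilon$ for $0<\varepsilon\le1$.*

## 6 Conclusion

The optimality conditions of Meyer's model look like two ROF-equations, but their coupling can carry a perturbation across many scales without damping. Outside $L^2$ this forces every accurate decomposition to be exponentially unstable in the worst case. On symmetric domains it also limits methods built from ROF-steps with bounded coefficients. Their worst-case relative error cannot decay like $k^{-a}$ for any $a>1$, whereas the rate $k^{-1}$ is attained for (3).

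These statements concern the continuous model. The radii in our example differ by a factor of order $2^n$, so it does not contradict fast convergence on a fixed pixel grid. The schemes tested in [6] use a regularized curvature operator and are not of the form in Definition 5.1, so their convergence remains open. We also do not know whether the iterated logarithm can be removed, or whether Theorem 5.2 holds without a bound on the coefficients.
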